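# On the Le Cam distance between exponential families and Gaussian experiments in growing dimension, and matrix convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ independent samples of size $n$ from a one-parameter exponential family, each with its own local parameter. We determine when this experiment is asymptotically equivalent to *some* Gaussian experiment, of any dimension and with any mean and covariance. For every family that is lattice or satisfies Cramér's condition, the answer is $d=o(n^k)$ for an explicit $k\in\{2,3,\dots,\infty\}$, and every value occurs. Under Cramér's condition, and apart from boundary cases that we also settle, $k/2$ is the order of matrix convexity of the cumulant generating function. A non-normal family admits Gaussian approximations in every polynomial dimension if and only if this function is operator convex and not rational. The lower bounds come from a direct product theorem that imposes no structure on the Gaussian experiment.

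## 1. Introduction

Let $\nu$ be a law on $\mathbb R$ with mean $0$ and variance $1$ whose cumulant generating function
$$\psi(z)=\log\int e^{zx}\,\nu(dx)=\sum_{j\ge2}\frac{\kappa_j}{j!}z^j$$
is finite near $0$. Put $\gamma=n^{-1/2}$, let $\mu$ be the law of $\gamma$ times a sum of $n$ independent draws from $\nu$, and let $\mu_t(dx)\propto e^{tx}\mu(dx)$. For a fixed $R>0$, we study
$$\mathscr P_{n,d}=\{\mu_{\theta_1}\otimes\dots\otimes\mu_{\theta_d}\}_{\theta\in[-R,R]^d}.$$
By sufficiency, this is the experiment of $d$ samples of size $n$ with natural parameters $\theta_i/\sqrt n$.

Ouimet (2021a) compared the Poisson experiment with two Gaussian ones, $\mathrm{Normal}(\lambda,\lambda)$ and $\mathrm{Normal}(\sqrt\lambda,1/4)$, and obtained the same rate for both. This raises the question of how much a parameter-dependent covariance can achieve, and in what dimension all Gaussian approximations must fail. Our objective is to answer this question for general exponential families.

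The answer is Theorem 4.1. In the generic smooth case it reads as follows. If $A\mapsto\psi(A)$ is convex on small symmetric matrices of size $m$, but not of size $m+1$, then a Gaussian approximation exists if and only if $d=o(n^{2m})$. Section 2 supplies the upper bounds, Section 3 the lower bounds, and Section 4 combines them.

**Remark 1.1.** We write $\mathcal G_2$ for the class of all families of Gaussian measures on $\mathbb R^N$, $1\le N\le\infty$, and $\mathcal G_1$ for those whose covariance does not depend on the parameter. Total variation distance is $\|\cdot\|$, and $H^2=\int(\sqrt p-\sqrt q)^2$. The Le Cam distance $\Delta$ is the larger of the two deficiencies $\inf_T\sup_\theta\|T\mathbb P_\theta-\mathbb Q_\theta\|$ and $\inf_T\sup_\theta\|T\mathbb Q_\theta-\mathbb P_\theta\|$, over Markov kernels $T$. Using $H$ instead of $\|\cdot\|$ defines $\Delta_H$. We have $\Delta_H^2/2\le\Delta\le\Delta_H$, and $\Delta_H^2$ is subadditive over products. The Euclidean norm is $|\cdot|$, and $O_P$ has its usual meaning.

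## 2. A local limit theorem relative to Gaussian quadratic forms

Ouimet (2021a) obtains his Le Cam bound from an expansion of the ratio of the Poisson mass function to a normal density. We follow that route, but replace the normal density by that of a Gaussian quadratic form. Approximating sums by a chi-squared law was studied by Hall (1983), and the contour shift below is the saddlepoint method of Daniels (1954).

For a law or random variable $W$, let $\psi_W$ be its cumulant generating function. Define a linear functional on polynomials by
$$L_W(x^j)=\frac{\kappa_{j+2}(W)}{(j+2)!},\qquad j\ge0 .$$
A polynomial of degree at most two in a Gaussian vector can be written
$$F=\mathbb EF+\sum_l\Big\{a_lZ_l+\frac{b_l}2(Z_l^2-1)\Big\},\tag{2.1}$$
with independent standard normal $Z_l$. Then
$$\psi_F(z)=z\,\mathbb EF+\frac12\sum_l\Big\{\frac{a_l^2z^2}{1-b_lz}-\log(1-b_lz)-b_lz\Big\},\tag{2.2}$$
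$$L_F(P)=\frac12\sum_l\Big\{a_l^2P(b_l)+\int_0^{b_l}xP(x)\,dx\Big\}.\tag{2.3}$$
In particular, $L_F(P)\ge0$ whenever $P\ge0$.

**Lemma 2.1 (Local limit theorem).** *Let $k\ge1$. Let $F=F_n$ be centered, of the form (2.1) with a fixed number of terms and $b_l=O(\gamma)$. Assume that*
$$L_F(x^j)=L_\mu(x^j)+O(\gamma^k),\qquad 0\le j<k.\tag{2.4}$$
*Let $V\sim\mathrm{Normal}(0,\gamma^{2k})$ be independent of $F$ and of $X\sim\mu$, and let $r$ be the density of $F+V$. If $\nu$ satisfies Cramér's condition $\limsup_{|t|\to\infty}|\hat\nu(t)|<1$, let $p$ be the density of $X+V$. If $\nu$ is lattice with maximal span $\ell$, let $p(x)=\mu(\{x\})/(\ell\gamma)$ on the lattice of $\mu$. Then, uniformly for $|x|\le\log n$,*
$$\frac{p(x)}{r(x)}=1+O\big(\gamma^k(1+|x|)^{k+2}\big).$$
*Moreover, $r(x)\sim\phi(x)$ and $r^{(j)}(x)=O((1+|x|)^j\phi(x))$ for $j=1,2$, where $\phi$ is the standard normal density.*

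*Proof.* The coefficients of $z^{j+2}$ in $\psi_F$ and in $\psi_\mu(z)=n\psi(\gamma z)$ are bounded by $C(C\gamma)^j$. Hence, for $|z|\le2\log n$,
$$\psi_\mu(z)-\psi_F(z)=O\big(\gamma^k(1+|z|)^{k+2}\big),\qquad\psi_\mu(z)=z^2/2+o(1).\tag{2.5}$$
With $z=x+it$, inversion gives
$$r^{(j)}(x)=\frac1{2\pi}\int_{\mathbb R}(-z)^j\exp\{\psi_F(z)+\gamma^{2k}z^2/2-xz\}\,dt .$$
The same formula holds for $p(x)$, with $j=0$ and $\mathbb Ee^{zX}$ in place of $e^{\psi_F(z)}$. In the lattice case the term $\gamma^{2k}z^2/2$ is absent and the range is $|t|\le\pi/(\ell\gamma)$.

For $|t|\le\log n$, both exponents equal $-(x^2+t^2)/2+o(1)$, and (2.5) bounds their difference. On the rest of the range,
$$|\mathbb Ee^{zW}|\le e^{-c\min(t^2,n)}\,\mathbb Ee^{xW},\qquad W\in\{F,X\}.$$
For $F$ this follows from (2.2) and $\sum a_l^2\to1$. For $X$ it follows from a Taylor expansion when $\gamma|t|$ is small. Otherwise it follows from the assumption on $\nu$, because the tilt of $\nu$ by $\gamma x$ tends to $\nu$ in total variation. This part of each integral is therefore $O(e^{-c\log^2n})\phi(x)$, and the claims follow. ∎

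Tilting the law of $(Z_l)$ by $e^{tF}$ gives the Gaussian experiment
$$\mathscr Q_F=\Big\{\bigotimes_l\mathrm{Normal}\Big(\frac{ta_l}{1-tb_l},\frac1{1-tb_l}\Big)\Big\}_{|t|\le R},$$
in which $F$ is sufficient.

**Corollary 2.2.** *In the setting of Lemma 2.1, $\Delta_H(\mathscr P_{n,1},\mathscr Q_F)$ is $O(\gamma^k)$ under Cramér's condition, and $O(\gamma^k+\gamma^2)$ in the lattice case.*

*Proof.* Let $\mathscr E(W)$ be the exponential family generated by $W$, with $|t|\le R$. By sufficiency, $\mathscr E(W+V)$ is equivalent to observing $\mathscr E(W)$ together with an independent $\mathrm{Normal}(t\gamma^{2k},\gamma^{2k})$ variable. Thus $\Delta_H(\mathscr E(W),\mathscr E(W+V))=O(\gamma^k)$.

By (2.5), the ratio estimate of Lemma 2.1 also holds for the tilted versions $p_t,r_t$. Their mass outside $|x|\le\log n-1$ is $O(e^{-c\log^2n})$, by Chernoff's bound. This settles the Cramér case.

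In the lattice case, add to $X$ a triangular variable on $[-\ell\gamma,\ell\gamma]$, which produces the linear interpolation of $p_t$. In the other direction, round to the nearest lattice point. Since $r_t''=O((1+x^2)r_t)$, linear interpolation and the midpoint rule each add a relative error $O(\gamma^2(1+x^2))$. ∎

## 3. A direct product theorem for Gaussian approximations

The lower bounds of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) compare Bayes risks with those of one prescribed Gaussian experiment. Mammen (1987) optimizes over homoscedastic Gaussian experiments for a one-dimensional family. Here the Gaussian experiment is arbitrary and need not be a product.

The next theorem shows that an error $o(1)$ in dimension $d$ nevertheless forces an error of about $d^{-1/2}$ per coordinate. The proof uses the rotation invariance of Gaussian samples, as in the Kac–Bernstein theorem. It also uses the self-correction idea of Blum, Luby and Rubinfeld (1993); see Arora et al. (2022) for low-degree tests over the reals.

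**Theorem 3.1.** *Let $g\in\{1,2\}$. Consider any sequence of laws $\mu$, dimensions $d$ and radii $\varepsilon\to0$ with $\int e^{|x|}d\mu=O(1)$. Put $\mathbb P_\theta=\bigotimes_i\mu_{\theta_i}$ and*
$$\tau=\sqrt d/\varepsilon .$$
*Assume that $\{\mathbb P_\theta\}_{\theta\in[-\varepsilon,\varepsilon]^d}$ is at Le Cam distance $o(1)$ from some $\{\mathbb Q_\theta\}\in\mathcal G_g$. Let $P$ be monic polynomials of a fixed even degree, with bounded coefficients.*

*Then there are $\theta\in[-\varepsilon,\varepsilon]^d$ and polynomials $F_1,\dots,F_d$ of degree at most $g$ in a Gaussian vector, with $\max_i\mathbb EF_i^2=O(1)$, such that:*

*(a) $F=(F_i)$ can be coupled with $X\sim\mathbb P_\theta$ so that $|X-F|^2=O_P(\tau)$;*

*(b) $\sum_i\{\kappa_j(F_i)-\kappa_j(\mu_{\theta_i})\}^2=O(\tau)$ for each fixed $j$;*

*(c) $\sum_iL_{F_i}(P)\le\sum_iL_{\mu_{\theta_i}}(P)+O(\tau)$.*

**Remark 3.2.** Part (b) alone would give (c) with the error $\sqrt{d\tau}$. The sharp thresholds depend on a cancellation of this first-order error, proved in Step 4 below.

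### 3.1. Recovering the sufficient statistic

Replace $\mathbb Q_\theta$ by its value at the nearest point of a fine grid, and apply Lemma A.1. We may thus assume that $\theta\mapsto\mathbb Q_\theta$ is measurable and that $\mathbb Q_\theta$ has a positive density $q_\theta$ on $\mathbb R^N$, $N<\infty$. Each $\log(q_\theta/q_{\theta'})$ is a polynomial of degree at most $g$.

After appending an ancillary normal coordinate as a source of randomness, we may take the kernel out of the Gaussian experiment to be a function $f$. So there are $f$ and a kernel $S$ with
$$\sup_\theta\big(\|S\mathbb P_\theta-\mathbb Q_\theta\|+\|f\mathbb Q_\theta-\mathbb P_\theta\|\big)\to0.\tag{3.1}$$

Give the $\theta_i$ independent priors with density $w(t)=\varepsilon^{-1}\cos^2(\pi t/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$. Given $b\le6$ draws from $\mathbb P_\theta$ with sum $x$, the $\theta_i$ are independent with densities
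$$\pi_i(t)\propto w(t)\,e^{tx_i-b\psi_\mu(t)} .$$
The score $\pi_i'/\pi_i=x_i-U_b$, where $U_b=b\psi_\mu'-w'/w$, is centered under $\pi_i$. Since $\pi_i\le Ce^{2\varepsilon|x_i|}w$, its variance $J_i$ is at most $C\varepsilon^{-2}e^{2\varepsilon|x_i|}$. Hence $\mathbb EJ_i^2=O(\varepsilon^{-4})$.

Call a random vector $v$ *tame* if $\sum_iv_i^4=O_P(d)$. By Cauchy–Schwarz,
$$\sum_i(1+J_i)v_i^2=O_P(\tau^2)\qquad\text{for every tame }v.\tag{3.2}$$

**Lemma 3.3.** *If $\theta$ follows the prior, $X\sim\mathbb P_\theta$ and $Y\sim S(X,\cdot)$, then $|X-f(Y)|^2=O_P(\tau)$.*

*Proof.* Let $\hat X=f(Y)$ and $\mathcal L(x)=|x|^2-2\sum_iU_1(\theta_i)x_i$. The variable $\mathcal L(X)$ is a sum of independent terms with variances $O(\varepsilon^{-2})$, so it is within $O_P(\tau)$ of its mean. By (3.1), $\mathcal L(\hat X)$ is within $O_P(\tau)$ of the same number. Now
$$\mathcal L(\hat X)-\mathcal L(X)=|\hat X-X|^2+2\sum_i(\hat X_i-X_i)\{X_i-U_1(\theta_i)\}.$$
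Given $(X,Y)$, the last sum is centered with variance $\sum_iJ_i(\hat X_i-X_i)^2$. Both $X$ and $\hat X$ are tame, so (3.2) ends the proof. ∎

### 3.2. Linear relations

Let $M(dx\mid y)$ be the conditional law of $X$ given $Y=y$ when $X\sim\mathbb P_0$ and $Y\sim S(X,\cdot)$. Put
$$\Lambda_y(\theta)=\log\int e^{\langle\theta,x\rangle}M(dx\mid y),\qquad\Psi(\theta)=\sum_i\psi_\mu(\theta_i).$$
After changing $M$ on a null set, each $\Lambda_y$ is finite and convex on the cube. The density of $S\mathbb P_\theta$ with respect to $S\mathbb P_0$ is $e^{\Lambda_y(\theta)-\Psi(\theta)}$. Let $a$ be the density of the absolutely continuous part of $S\mathbb P_0$. By (3.1), the event
$$\theta\in(-\varepsilon,\varepsilon)^d,\qquad|\log q_\theta(y)-\log a(y)-\Lambda_y(\theta)+\Psi(\theta)|\le1\tag{3.3}$$
has probability $1-o(1)$ when $\theta$ follows the prior and $y\sim\mathbb Q_\theta$.

From now on, $\mathbf Y=(Y_1,\dots,Y_6)$ is a sample from $\mathbb Q_\theta$. A *point* is a combination $y=\sum a_lY_l$ with fixed coefficients satisfying $\sum a_l=\sum a_l^2=1$. It has law $\mathbb Q_\theta$ and can be computed without knowing $\theta$. To each of finitely many points $y_j$, attach a conditionally independent vector
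$$X_j\sim e^{\langle\theta,x\rangle-\Lambda_{y_j}(\theta)}M(dx\mid y_j).$$
The law of $(\theta,X_j,y_j)$ is within $o(1)$ of that in Lemma 3.3. Therefore
$$|X_j-f(y_j)|^2=O_P(\tau).\tag{3.4}$$
Fixed numbers $(c_j)$ form a *relation* if $\sum c_jQ(y_j)=0$ for all polynomials $Q$ of degree at most $g$.

**Lemma 3.4.** *Let $(c_j)$ be a relation and $D=\sum c_jX_j$. Let $v=v(\mathbf Y)$ be tame, and let $\alpha:\mathbb R\to\mathbb R$ be continuously differentiable with $\|\alpha\|_\infty+\|\alpha'\|_\infty=O(1)$. Then*
$$\sum_i\alpha(\theta_i)v_iD_i=O_P(\tau),\qquad|D|^2=O_P(\tau).$$

*Proof.* By truncation we may assume $\sum v_i^4\le Cd$. Take any sequence $\delta\to0$, and put $e_i=\delta v_i/\tau$ and $h_i=e_i\alpha(\theta_i)$. Since $\sum e_i^2\to0$, the maps $\theta\mapsto\theta\pm h$ are diffeomorphisms. Their Jacobians have product $1+o(1)$. Write
$$\square u=u(\theta+h)+u(\theta-h)-2u(\theta).$$

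Suppose for a moment that $\mathbf Y$ is produced by applying $S$ to six draws from $\mathbb P_\theta$. This changes the law of $(\theta,\mathbf Y)$ by $o(1)$. Given these draws and $\mathbf Y$, the posterior is $\bigotimes\pi_i$. Integrating $(\sqrt{\pi_i})'$ along the displacement gives
$$H^2\big(\pi_i,\ \pi_i(\cdot\pm e_i\alpha)(1\pm e_i\alpha')\big)\le Ce_i^2(1+J_i),$$
and these bounds sum to $o_P(1)$ by (3.2). It follows that:

1. replacing $\theta$ by $\theta\pm h$ changes the law of $(\theta,\mathbf Y)$ by $o(1)$;
2. $\square(\log w^{\otimes d}-6\Psi)=o_P(1)$.

For the second statement, multiply the two density ratios, each of which tends to $1$ in probability; the terms linear in $\theta$ cancel. Both statements concern only $(\theta,\mathbf Y)$, so they also hold for the original sample.

The posterior given $\mathbf Y$ is proportional to $w^{\otimes d}(\theta)\prod_lq_\theta(Y_l)$. By statement 1 and the same multiplication of ratios, $\square$ of its logarithm is $o_P(1)$.

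Fix $j$. The reflection of $\mathbb R^6$ exchanging the first basis vector with the coefficient vector of $y_j$ fixes $(1,\dots,1)$. It turns $\mathbf Y$ into six points $z_1=y_j,z_2,\dots,z_6$ with the same sample mean and covariance, and hence the same likelihood function. By statement 1, with probability $1-o(1)$, (3.3) holds at each $z_l$ for all three parameters $\theta,\theta\pm h$. Subtracting statement 2 gives $\sum_l\square\Lambda_{z_l}=O_P(1)$. Each term is nonnegative by convexity, so $\square\Lambda_{y_j}=O_P(1)$.

Given $(\theta,\mathbf Y)$, the mean of $e^{\pm\langle h,X_j\rangle}$ is $\exp\{\Lambda_{y_j}(\theta\pm h)-\Lambda_{y_j}(\theta)\}$. Markov's inequality for both signs, followed by (3.3), now yields
$$\langle h,X_j\rangle=\log\frac{q_{\theta+h}}{q_\theta}(y_j)+\Psi(\theta+h)-\Psi(\theta)+O_P(1).$$
The main term is a polynomial of degree at most $g$ in $y_j$. Hence $\langle h,D\rangle=O_P(1)$. As $\delta\to0$ was arbitrary, the first claim follows.

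Finally take $\alpha=1$ and $v=\sum c_jf(y_j)$. Then $\langle v,D\rangle=O_P(\tau)$, and $|v-D|^2=O_P(\tau)$ by (3.4). These imply the second claim. ∎

### 3.3. Proof of Theorem 3.1

**Step 1: eight points.** For $j\in\mathbb Z/8\mathbb Z$, let
$$y_j=\frac{Y_1+Y_2}2+\frac{Y_1-Y_2}2\cos\frac{j\pi}4+\frac{Y_3-Y_4}2\sin\frac{j\pi}4,\qquad c_j=\cos\frac{(g+1)j\pi}4.\tag{3.5}$$
A polynomial of degree at most $g$ has only frequencies of order at most $g$ along this circle, so $(c_j)$ is a relation. Put $D=\sum c_jX_j$.

Given $\theta$, the law of $(y_j,X_j)_j$ is cyclically invariant, and $y_0,y_j$ have correlation $\rho_j=\cos^2(j\pi/8)$. In particular, $y_j$ and $y_{j+4}$ are independent. Also,
$$\sum_{j\ne0}|c_j|\rho_j^s\le0.9\qquad\text{for all integers }s>g,\tag{3.6}$$
since at $s=g+1$ the sum is $1/2$ for $g=1$ and $5\sqrt2/8$ for $g=2$.

Let $\zeta_j=X_j-X_{j+4}$. The odd part of a quadratic polynomial is linear, so the combinations $\sqrt2\,\zeta_{\pm1}-(\zeta_0\pm\zeta_2)$ come from relations. Lemma 3.4 and (3.4) give $|\zeta_0\pm\zeta_2|^2=2|\zeta_{\pm1}|^2+O_P(\tau)$. By independence of antipodal points, $|\zeta_{\pm1}|^2=2\sum_i\psi_\mu''(\theta_i)+O_P(\sqrt d)$. Subtracting,
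$$\langle\zeta_0,\zeta_2\rangle=O_P(\tau).\tag{3.7}$$

The quantity $L_W(P)$ is a polynomial in the first $K=\deg P+2$ moments of $W$. Let $\alpha_1(t),\dots,\alpha_K(t)$ be its partial derivatives at the moments of $\mu_t$, and set
$$\varphi_i(x)=\sum_{j=1}^K\alpha_j(\theta_i)x^j .$$
The $\alpha_j$ and their derivatives are bounded near $0$. The degree $K$ is even and $\alpha_K=1/K!$, so $\varphi_i''\ge-C$.

Fix $2K$ distinct values $\rho\in(0,1)$. For each, choose a point $y^\rho=\rho y_0+aY_5+bY_6$; the equations $a+b=1-\rho$ and $a^2+b^2=1-\rho^2$ have a real solution. Its correlation with $y_j$ is $\rho\rho_j$. Coordinatewise powers of $f(y^\rho)$ are tame, so Lemma 3.4 gives
$$\sum_i\varphi_i'\big(f_i(y^\rho)\big)D_i=O_P(\tau).\tag{3.8}$$

We now fix $\theta$ so that (3.4), (3.7), (3.8) and $|D|^2=O_P(\tau)$ hold conditionally on it. To see that this is possible, let $\Xi$ be the sum of the absolute values of these quantities, divided by $\tau$. Choose $M_l$ with $\Pr(\Xi>M_l)\le4^{-l}$ along the whole sequence. Then $\mathbb E\sum_{l\ge1}2^l\mathbf 1\{\Xi>M_l\}\le1$, so some $\theta$ satisfies $\Pr(\Xi>M_l\mid\theta)\le2^{-l}$ for all $l$.

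After an affine change of variables, $\mathbb Q_\theta$ is the standard Gaussian measure. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $g$.

**Step 2: a polynomial approximation.** We have $|\sum c_jf(y_j)|^2=O_P(\tau)$. By Lemma A.3 and (3.4), there is a polynomial map $F$ of degree at most $g$ such that
$$|f(y_j)-F(y_j)|^2=O_P(\tau),\qquad|r_j|^2=O_P(\tau),\quad\text{where }r_j=X_j-F(y_j).\tag{3.9}$$
Uniformly over deterministic sets $I$ of coordinates, $\sum_{i\in I}F_i^2=O_P(|I|+\tau)$. Lemma A.2 then gives $\sum_{i\in I}\mathbb EF_i^2\le C_0(|I|+\tau)$. So at most $\tau$ coordinates have $\mathbb EF_i^2>2C_0$. Replacing these $F_i$ by $0$ preserves (3.9), and all moments of the $F_i$ are now bounded.

**Step 3: a gradient bound.** Let $\Gamma_{il}=\langle\nabla F_i,\nabla F_l\rangle$. We claim that
$$\mathbb E\|\Gamma\|_{HS}^2=O(\tau^2).\tag{3.10}$$
Write $y_j=\{z+z'\cos(j\pi/4)+z''\sin(j\pi/4)\}/\sqrt2$ with independent standard $z,z',z''$. Put $A^2=\mathbb E\|\Gamma(z/\sqrt2)\|_{HS}^2$ and $G_j=F(y_j)-F(y_{j+4})$.

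Given $z$, the vectors $G_0,G_2$ are centered Gaussian with covariance $2\Gamma(z/\sqrt2)$, and the pairs $(\zeta_0,G_0)$ and $(\zeta_2,G_2)$ are independent. Since $|\zeta_j-G_j|^2=O_P(\tau)$, the cross terms $\langle\zeta_0-G_0,G_2\rangle$ and $\langle G_0,\zeta_2-G_2\rangle$ are $O_P(\sqrt{\tau A})$. By (3.7),
$$\langle G_0,G_2\rangle=O_P(\tau+\sqrt{\tau A}).$$
The left side is a polynomial with $L^2$ norm $2A$. Lemma A.2 gives $A=O(\tau)$.

The constant and quadratic homogeneous parts of $\Gamma$ are positive semidefinite. Hence $\mathbb E\|\Gamma(sz)\|_{HS}^2$ is a polynomial of degree at most two in $s^2$ with nonnegative coefficients. Its value at $s=1$ is at most $4A^2$, which proves (3.10).

**Step 4: the cancellation.** Let $u=(\varphi_i'(F_i))_{i\le d}$, a polynomial map of degree less than $2K$. We claim that
$$\langle(u-\Pi u)(y_0),r_0\rangle=O_P(\tau).\tag{3.11}$$

First we replace $f$ by $F$ in (3.8). Fix $M$ large. By (3.1), there is a set $B$ of $f\mathbb Q_\theta$-probability $1-o(1)$ on which $f\mathbb Q_\theta\le2\mathbb P_\theta$. Define the functions
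$$\xi_i=|\varphi_i'(f_i)-u_i|\,\mathbf 1\{f\in B,\ |f-F|^2\le M\tau\},\qquad\bar r_i(y)=\mathbb E\big[|r_{0,i}|\,\mathbf 1\{|r_0|^2\le M\tau\}\mid y_0=y\big].$$
We have $|\varphi_i'(f_i)-u_i|\le C(1+|f_i|+|F_i|)^K|f_i-F_i|$, and the weight has bounded moments on $\{f\in B\}$. Since $1+\rho^2<2$, Hölder's inequality gives $\sum_i\|\xi_i\|_{1+\rho^2}^2\le CM\tau$. By hypercontractivity,
$$\sum_i\mathbb E[\xi_i(y^\rho)\bar r_i(y_j)]\le\sum_i\|\xi_i\|_{1+\rho^2}\|\bar r_i\|_2\le CM\tau .$$
The discarded events have arbitrarily small limiting probability as $M$ grows. As $D=\sum c_jr_j$, (3.8) becomes
$$\sum_jc_j\langle u(y^\rho),r_j\rangle=O_P(\tau).\tag{3.12}$$

Next we replace each term by its conditional mean given $(y_j,X_j)$. The Gram matrix $\tilde\Gamma$ of the gradients of $u$ has entries $\varphi_i''(F_i)\varphi_l''(F_l)\Gamma_{il}$. By Hölder's inequality, Lemma A.2 and (3.10), $\mathbb E\|\tilde\Gamma\|_{HS}^2=O(\tau^2)$. The Gaussian Poincaré inequality gives
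$$\operatorname{Var}\big(\langle u(y^\rho),r_j\rangle\mid y_j,X_j\big)\le|r_j|^2\,\mathbb E\big[\|\tilde\Gamma(y^\rho)\|_{HS}\mid y_j\big]=O_P(\tau^2).$$
Let $u=\sum_su^{(s)}$ be the Hermite decomposition. Since $\mathbb E[u(y^\rho)\mid y_j]=\sum_s(\rho\rho_j)^su^{(s)}(y_j)$, (3.12) yields
$$\sum_{s<2K}\rho^s\sum_jc_j\rho_j^s\,\langle u^{(s)}(y_j),r_j\rangle=O_P(\tau).$$
This holds for $2K$ values of $\rho$, so each inner sum is $O_P(\tau)$. By cyclic invariance, so are its eight rotations. For $s>g$, (3.6) and $c_0=1$ show that these eight linear forms make up a strictly diagonally dominant system. Hence $\langle u^{(s)}(y_0),r_0\rangle=O_P(\tau)$, which proves (3.11).

**Step 5: conclusion.** Put $B_0^2=\mathbb E|\Pi u|^2$. Since $\varphi_i''\ge-C$,
$$\sum_i\varphi_i(F_i(y_0))\le\sum_i\varphi_i(X_{0,i})-\langle u(y_0),r_0\rangle+C|r_0|^2=\sum_i\int\varphi_i\,d\mu_{\theta_i}+O_P(\tau+B_0\sqrt\tau).$$
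The left side is a polynomial of bounded degree. By Lemma A.2, it is at least its mean with probability bounded below. So, for some constant $C_1$,
$$\sum_i\mathbb E\varphi_i(F_i)\le\sum_i\int\varphi_i\,d\mu_{\theta_i}+C_1(\tau+B_0\sqrt\tau).$$
If $B_0>C_1\sqrt\tau$, replace $F$ by $F-\eta\Pi u$ with $\eta=C_1\sqrt\tau/B_0<1$. By Taylor's formula and Lemma A.2, the left side changes by $-\eta B_0^2+O(\eta^2B_0^2)=-C_1B_0\sqrt\tau+O(\tau)$. The moment bounds and (3.9) persist. In either case we obtain
$$\sum_i\mathbb E\varphi_i(F_i)\le\sum_i\int\varphi_i\,d\mu_{\theta_i}+O(\tau).\tag{3.13}$$

Part (a) follows from (3.9), because the law of $X_0$ is within $o(1)$ of $\mathbb P_\theta$. For any deterministic unit vector $a$, part (a) and Cauchy–Schwarz give
$$\sum_ia_i(F_i^j-\mathbb EX_i^j)=\sum_ia_i(X_i^j-\mathbb EX_i^j)+\sum_ia_i(F_i^j-X_i^j)=O_P(\sqrt\tau).$$
By Lemma A.2, the mean of the left side is $O(\sqrt\tau)$. Choosing the best $a$ gives $\sum_i(\mathbb EF_i^j-\mathbb EX_i^j)^2=O(\tau)$, and (b) follows.

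Finally, expand $L_{F_i}(P)$ around the moments of $\mu_{\theta_i}$. The linear terms are bounded by (3.13), and the quadratic remainders sum to $O(\tau)$. This proves (c). ∎

## 4. Applications

### 4.1. The Le Cam distance to the nearest Gaussian experiment

For Poisson variables, the square-root transformation gives a squared Hellinger error of order $d/n$ (Brown et al., 2004, Theorem 4). Carter (2002) and Ouimet (2021b) prove related bounds for multinomial experiments. We now find the best possible order for each exponential family.

Write $L=L_\nu$, and let
$$k_1=\inf\{j\ge1:\kappa_{j+2}\ne0\},\qquad m=\inf\Big\{j\ge1:\det\big(L(x^{a+b})\big)_{0\le a,b\le j}\le0\Big\}.$$
If $m<\infty$, let $p$ be the monic polynomial of degree $m$ with $L(x^jp)=0$ for $j<m$. Then $L(p^2)\le0$. If $\kappa_3=\kappa_4=0$, put $k_2=k_1$. Otherwise put
$$k_2=\begin{cases}2m&\text{if }L(p^2)<0,\\2m+1&\text{if }L(p^2)=0\ne L(xp^2),\\2m+2&\text{if }L(p^2)=L(xp^2)=0,\\\infty&\text{if }m=\infty.\end{cases}$$

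**Theorem 4.1.** *Let $g\in\{1,2\}$. Put $k=k_g$ if $\nu$ satisfies Cramér's condition, and $k=\min(k_g,2)$ if $\nu$ is lattice. If $k<\infty$, there are $c,C,n_0>0$, depending only on $\nu$ and $R$, such that for all $n\ge n_0$ and all $d\ge1$,*
$$c\min\Big(1,\frac d{n^k}\Big)\le\inf_{\mathscr Q\in\mathcal G_g}\Delta_H^2(\mathscr P_{n,d},\mathscr Q)\le C\min\Big(1,\frac d{n^k}\Big).$$
*In particular,*
$$\inf_{\mathscr Q\in\mathcal G_g}\Delta(\mathscr P_{n,d},\mathscr Q)\to0\quad\text{if and only if}\quad d=o(n^k).$$
*If $k=\infty$, the upper bound holds for every finite exponent, with constants depending on that exponent. The lower bound with exponent $k_g<\infty$ holds without any regularity assumption on $\nu$.*

*Proof. Upper bound.* By subadditivity and Corollary 2.2, it suffices to find $F$ satisfying (2.4). The choice $F=Z_1$ achieves the exponent $k_1$ within $\mathcal G_1$.

Suppose $m<\infty$. Since $L$ is positive definite on polynomials of degree less than $m$, Gauss quadrature applies. The zeros $x_1,\dots,x_m$ of $p$ are real and distinct, and there are $w_l>0$ such that $L^*(Q)=\sum w_lQ(x_l)$ agrees with $L$ up to degree $2m-1$.

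Take $F$ as in (2.1), centered, with $a_l^2=2w_l'$ and $b_l=\gamma x_l'$. By (2.3),
$$\gamma^{-j}L_F(x^j)=\sum_lw_l'(x_l')^j+\gamma^2\sum_l\frac{(x_l')^{j+2}}{2(j+2)},\qquad\gamma^{-j}L_\mu(x^j)=L(x^j).$$
At $\gamma=0$, the Jacobian of the first $2m$ of these equations is a nonzero multiple of a confluent Vandermonde determinant. The implicit function theorem gives a solution $(w',x')=(w,x)+O(\gamma^2)$. For $j\ge2m$,
$$L_\mu(x^j)-L_F(x^j)=\gamma^j\{(L-L^*)(x^j)+O(\gamma^2)\}.$$
Now $(L-L^*)(x^{2m})=L(p^2)$, and if this vanishes then $(L-L^*)(x^{2m+1})=L(xp^2)$. So (2.4) holds with the stated exponent. If $m=\infty$, use quadratures with arbitrarily many nodes.

*Lower bound.* It is enough to exclude sequences with $n\to\infty$, $d/n^k\to\infty$ and $\Delta\to0$. Indeed, there are then $A,c,n_0$ such that $\Delta\ge c$ whenever $n\ge n_0$ and $d\ge An^k$. Applying this to $\lceil An^k/d\rceil$ independent copies of both experiments gives $\lceil An^k/d\rceil\,\Delta_H^2\ge c^2$ for every $d$.

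Given such a sequence, let $\varepsilon\to0$ so slowly that $\tau=o(d\gamma^k)$, and apply Theorem 3.1. By part (c), we have a contradiction as soon as $L_{F_i}(P)\ge0$ while $L_{\mu_t}(P)\le-c\gamma^k$ for $|t|\le\varepsilon$. Below, $\sigma$ is the sign of $\kappa_{k_1+2}$.

*(i) $g=1$ and $k=k_1$.* Take $P=x^{2k}-\sigma x^k$. Then $L_{\mu_t}(P)\le-c\gamma^k$, while $L_{F_i}(P)=0$ because the $F_i$ are normal.

*(ii) $g=2$ and $\kappa_3=\kappa_4=0$, so that $k=k_1\ge3$.* Take $P=(x^{k-1}-\sigma x)^2$. We have $L_{\mu_t}(x^2)=O(\gamma^k\varepsilon^{k-2})$ and $L_{\mu_t}(x^{2k-2})=o(\gamma^k)$. The middle term gives $L_{\mu_t}(P)\le-c\gamma^k$, while $L_{F_i}(P)\ge0$ by (2.3).

In the next three cases take $P(x)=\gamma^{2m}p(x/\gamma)^2\ge0$. From $L_{\mu_t}(x^j)=\gamma^j\psi^{(j+2)}(\gamma t)/(j+2)!$ we get
$$L_{\mu_t}(P)=\gamma^{2m}\big\{L(p^2)+\gamma t\,L(3xp^2+2x^2pp')+O(\gamma^2t^2)\big\}.\tag{4.1}$$
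If $L(p^2)=0$, then $p$ is orthogonal to all polynomials of degree at most $m$. The coefficient of $\gamma t$ is then $(2m+3)L(xp^2)$.

*(iii) $k=2m$.* The contradiction is immediate from (4.1).

*(iv) $k=2m+1$.* Apply Theorem 3.1 to $\mu_{t_0}$ instead of $\mu$, where $t_0=\pm R/2$ has the sign opposite to $L(xp^2)$. Then (4.1) is at most $-c\gamma^k$ near $t_0$.

*(v) $k=2m+2$.* Now (4.1) is $o(\gamma^k)$, so $\sum_iL_{F_i}(P)=o(d\gamma^k)$. Here $\kappa_4>0$: for $m\ge2$ by positive definiteness, and for $m=1$ because $L(1)L(x^2)=L(x)^2$ and $(\kappa_3,\kappa_4)\ne(0,0)$.

As $\tau=o(d\gamma^4)$, part (b) shows that $L_{F_i}(x^2)\ge c\gamma^2$ for at least half of the indices. By (2.3), $L_F(x^2)\le L_F(1)\max_lb_l^2$, so each such $F_i$ has some $|b_l|\ge c'\gamma$. The corresponding integral in (2.3) gives $L_{F_i}(P)\ge c''\gamma^{2m+2}$, a contradiction.

*(vi) $\nu$ is lattice and $k=2$.* The $X_i$ lie in $x_0+\ell\gamma\mathbb Z$. With $T=2\pi/(\ell\gamma)$, part (a) gives
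$$\frac1d\sum_i\{1-\cos T(F_i-x_0)\}\le\frac{T^2|X-F|^2}{2d}=o_P(1).$$
The left side is bounded, so its mean tends to $0$. But (2.2) gives
$$|\mathbb Ee^{iTF_i}|^{-4}\ge\prod_l(1+b_l^2T^2+2a_l^2T^2)\ge1+2T^2\operatorname{Var}F_i ,$$
and by (b), $\operatorname{Var}F_i\ge1/2$ for all but $o(d)$ indices. So the mean tends to $1$, a contradiction. ∎

**Remark 4.2.** A smooth function is convex on symmetric matrices of size $j$ with spectrum in an interval exactly when $(\psi^{(a+b)}/(a+b)!)_{1\le a,b\le j}$ is positive semidefinite on that interval (Heinävaara, 2018, building on Kraus, 1936). Thus, when $L(p^2)<0$, the integer $m$ is the order of matrix convexity of $\psi$ near $0$.

A function is *operator convex* if it is matrix convex of every order. By Bendat and Sherman (1955), $\psi$ is operator convex near $0$ exactly when
$$\psi(z)=\int\frac{z^2}{1-xz}\,\sigma(dx)\tag{4.2}$$
near $0$, for a finite, compactly supported positive measure $\sigma$.

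**Corollary 4.3.** *Let $\nu$ be non-normal, with no regularity assumption. Then $\inf_{\mathscr Q\in\mathcal G_2}\Delta(\mathscr P_{n,d},\mathscr Q)\to0$ for every polynomially growing $d$ if and only if $\psi$ is operator convex near $0$ and is not a rational function.*

*Proof.* If $m<\infty$, then $k_2<\infty$ and the lower bound applies. By Hamburger's theorem, $m=\infty$ exactly when the $L(x^j)$ are the moments of a measure $\sigma$ with infinite support. The support is compact because $\psi$ is analytic. This is equivalent to (4.2) with $\psi$ not rational. In that case, analytic continuation gives
$$|\hat\nu(t)|=\exp\Big\{-\int\frac{t^2}{1+x^2t^2}\,\sigma(dx)\Big\}.$$
So Cramér's condition holds automatically, and the upper bound applies. ∎

The following table gives the exponent $k$ for some familiar families. Rescaling the variable does not affect it.

| Family | $\mathcal G_1$ | $\mathcal G_2$ |
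|---|---|---|
| Poisson, negative binomial | 1 | 2 |
| Tweedie, variance function $x^\xi$, $1<\xi<3/2$ | 1 | 2 |
| Tweedie, $\xi=3/2$ | 1 | 4 |
| Tweedie, $\xi>3/2$ (gamma, inverse Gaussian) | 1 | $\infty$ |
| $\psi(z)=vz^2/2+e^{z^2/2}-1$, $0\le v<1/2$ | 2 | 4 |
| The same, $v\ge1/2$ | 2 | 6 |

For the Tweedie rows, $L(x^j)$ is, after rescaling, proportional to the ratio of rising factorials $(a)_j/(3)_j$, with $a=\xi/(\xi-1)$. These are the moments of a $\mathrm{Beta}(a,3-a)$ law if $a<3$ and of a point mass if $a=3$. If $a>3$, then $L(1)L(x^2)<L(x)^2$. For the last two rows, the even moments of $L$ begin $(1+v)/2,\ 1/8,\ 1/48,\ 1/384$.

Every integer $k\ge2$ occurs, even for skewed families. Take the moments $s_j$ of a measure with mass $1/2$, nonzero mean and $\lfloor k/2\rfloor$ atoms, and decrease $s_k$. For small $\delta$, a compactly supported perturbation of the normal density has $L(x^j)=\delta^js_j$ for $j\le k$, and then $k_2=k$.

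**Remark 4.4.** The lower bounds hold for every larger parameter set, including the Poisson range $\lambda\ge\lambda_0$ of Ouimet (2021a). The upper bounds are proved only for local parameters. The exact order is established for $\Delta_H$; for $\Delta$ we obtain the exact threshold.

### 4.2. Nonparametric generalized linear models

Let $J$ be a compact interval with $0$ in its interior, on which $\psi$ is finite. Observe independent variables with laws $\nu_{f(i/n)}$, $1\le i\le n$, where $f:[0,1]\to J$ satisfies $|f(s)-f(t)|\le|s-t|^\beta$. Grama and Nussbaum (1998) proved that such models are asymptotically equivalent to Gaussian white noise when $\beta>1/2$. At and below that threshold, the model is asymptotically Gaussian only when it is exactly Gaussian.

**Theorem 4.5.** *Let $0<\beta\le1/2$. The model is at Le Cam distance $o(1)$ from $\mathcal G_2$ if and only if $\nu$ is the law of a possibly infinite series (2.1) with $\sum(a_l^2+b_l^2)<\infty$. In that case the distance is zero for every $n$.*

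*Proof.* If $\nu$ is such a law, the tilts of $(Z_l)$ by $e^{tF}$ are Gaussian and have $F$ as a sufficient statistic. This gives exact equivalence.

Conversely, the model contains the cube $[-\varepsilon,\varepsilon]^n$ with $\varepsilon=1/(2\sqrt n)$. Take $K\to\infty$ independent copies, so slowly that the distance still tends to $0$. Then $d=Kn$ and $\tau=2n\sqrt K=o(d)$. By Theorem 3.1(b) with $\mu=\nu$, there are variables (2.1) whose cumulants converge to those of $\nu$.

Order their terms by decreasing $|b_l|$, so that $|b_l|\le Cl^{-1/2}$, and pass to a subsequence along which each $a_l$ and $b_l$ converges. By (2.3), the cumulants of order at least three converge to those of the limiting series. One further term with $b=0$ supplies any missing variance. Since $\nu$ is determined by its moments, it is the law of this series. ∎

## Appendix A. Technical lemmas

**Lemma A.1.** *An experiment in $\mathcal G_g$ with finitely many measures is a limit, in Le Cam distance, of nondegenerate finite-dimensional experiments in $\mathcal G_g$.*

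*Proof.* Pad the observation $Y$ with zeros if necessary, and let $Y^{(N)}=(Y_i+Z_i/N)_{i\le N}$ with independent standard normal $Z_i$. Work under the average $\bar{\mathbb Q}$ of the measures, and let $\ell_\theta=d\mathbb Q_\theta/d\bar{\mathbb Q}$. Approximating $\ell_\theta$ in $L^1$ by bounded continuous functions of finitely many coordinates shows that
$$\mathbb E\big|\mathbb E[\ell_\theta(Y)\mid Y^{(N)}]-\ell_\theta(Y)\big|\to0 .$$
The conditional law of $Y$ given $Y^{(N)}$ is a kernel that recovers each $\mathbb Q_\theta$ with at most this error. ∎

**Lemma A.2.** *If $y,y'$ are standard Gaussian vectors with correlation $\rho\ge0$, then*
$$\|\mathbb E[u(y')\mid y]\|_2\le\|u\|_{1+\rho^2},\qquad\Pr(y\in A,\,y'\in A)\le\Pr(y\in A)^{2/(1+\rho)}.$$
*For real polynomials $W$ of bounded degree in $y$, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants independent of the dimension. Consequently, $W=O_P(a)$ implies $\|W\|_2=O(a)$, and $\Pr(W\ge\mathbb EW)\ge c$.*

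*Proof.* The inequalities and the norm equivalence are standard forms of Nelson's hypercontractivity theorem (Janson, 1997, Chapter 5). The first consequence is the Paley–Zygmund inequality for $W^2$. For the second, if $W$ is centered, then $c\|W\|_2\le\mathbb E|W|=2\mathbb EW_+\le2\|W\|_2\Pr(W\ge0)^{1/2}$. ∎

**Lemma A.3.** *Let $y_j,c_j$ be as in (3.5), built from a standard Gaussian sample, and write $\mathsf Df=\sum c_jf(y_j)$. If a sequence of measurable maps $f$ between Euclidean spaces satisfies $|\mathsf Df|=O_P(1)$, then there are polynomial maps $F$ of degree at most $g$ with $|f(y_0)-F(y_0)|=O_P(1)$.*

*Proof.* Since $\sum_ic_ic_{i+j}=4c_j$, the Hermite decomposition and (3.6) give, for $u\in L^2$,
$$\mathbb E|\mathsf Du|^2=4\sum_{s>g}\Big(\sum_jc_j\rho_j^s\Big)\mathbb E|u^{(s)}|^2\ge0.4\,\mathbb E|u-\Pi u|^2.\tag{A.1}$$
For a candidate $F$, let $r=f-F$ and $\omega(M)=\Pr(|r(y_0)|>M)$. Note that $\mathsf Dr=\mathsf Df$. If $|r(y_0)|>8M$ and $|\mathsf Df|\le M$, then $|r(y_j)|>M$ for some $j\ne0$. As $\rho_j\le0.86$ for such $j$, Lemma A.2 gives
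$$\omega(8M)\le\Pr(|\mathsf Df|>M)+7\,\omega(M)^{1.07}.\tag{A.2}$$

Let $\beta>0$ be a small universal constant, and choose $M_0$ with $\Pr(|\mathsf Df|>M_0)\le\beta^2$ along the whole sequence. Suppose that $\omega(M)\le\beta$ for some $M\ge M_0/\beta$. Put $\tilde r=r\mathbf 1\{|r|\le8M\}$. By (A.2), $\omega(8M)\le8\beta^{1.07}$. Hence $|\mathsf D\tilde r|\le M_0$ outside an event of probability $C\beta^{1.07}$, while $|\mathsf D\tilde r|\le64M$ always. So $\mathbb E|\mathsf D\tilde r|^2\le C\beta^{1.07}M^2$. By (A.1) and Markov's inequality,
$$\Pr\big(|r-\Pi\tilde r|>M/2\big)\le C\beta^{1.07}\le\beta .$$
Thus replacing $F$ by $F+\Pi\tilde r$ allows us to halve $M$.

Starting from $F=0$ and a large $M$, finitely many such steps give an $F$ with $\omega(M_0/\beta)\le\beta$. For these $F$, let $\omega_\infty$ be the limit as $M\to\infty$ of the supremum of $\omega(M)$ over the sequence. Then $\omega_\infty\le\beta$, and (A.2) gives $\omega_\infty\le7\omega_\infty^{1.07}$. For small $\beta$ this forces $\omega_\infty=0$. ∎
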